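# Approximating Every Agent's Nash Bargaining Utility in $n^{2+o(1)}$ Time: Linear Fisher Matching Markets and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give faster algorithms for the Nash-bargaining-based matching markets of Hosseini and Vazirani. Consider a linear Fisher market, one-sided or two-sided, with $n$ agents and $N$ nonzero utilities. For any $\varepsilon\ge N^{-O(1)}$, we compute a $(1+\varepsilon)$-approximation to the Nash welfare deterministically in $(N+n/\varepsilon)N^{o(1)}$ arithmetic operations. Since $1/\varepsilon$ multiplies $n$ rather than $N$, we can approximate *every* agent's Nash utility within $e^{\pm\delta}$ in $n^{2+o(1)}/\delta^2$ operations. For fixed $\delta$ this is almost linear in the size of the utility matrix. The best earlier bound we know is $\tilde O(n^{2.5})$.

The result extends to separable piecewise-linear concave utilities with polynomially bounded data. It also extends to disagreement points with a known margin $\sigma\ge N^{-O(1)}$, with $n/\varepsilon$ replaced by $n/(\varepsilon\sigma^2)$. For one-sided linear Fisher markets over $m$ types of goods, we approximate the Nash welfare in randomized $\tilde O(mN/\varepsilon)$ time.

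**Key words:** matching-based market design, Nash bargaining, convex optimization, minimum-ratio cycles, one-sided markets, two-sided markets

## 1. Introduction

Markets that assign rooms, school seats or jobs without money rely on lotteries for fairness, and cardinal utilities let agents say how they rank those lotteries. The classical mechanism for this setting is due to Hylland and Zeckhauser (1979), but approximating its equilibrium is PPAD-complete (Vazirani and Yannakakis 2021, T. Chen et al. 2022).

Hosseini and Vazirani (2022) replaced prices by Nash bargaining. This gave them a family of models described by convex programs, which they solved by Frank-Wolfe and cutting-plane methods. Their convergence theorem concerns markets over $m\ge1$ types of goods, with an entropy term of weight $\zeta$ added to the objective. It states linear convergence for fixed $\zeta$, at a cost of $O\big(mn^{m+1}\|g\|_\infty^2/(\zeta^2\log n)\big)$ per iteration, where $g$ is the gradient. To guarantee relative error $\varepsilon$ in the Nash welfare, which is the geometric mean of the utilities, one takes $\zeta$ of order $\varepsilon/(m\log n)$.

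A small constant $\varepsilon$ is not enough for a market. The fairness properties of the Nash solution, such as the equal-share bounds of Hosseini and Vazirani, are promises to individual agents. Yet halving one agent's utility changes the Nash welfare by a factor of only $2^{-1/n}$. To pin down each agent's utility through the welfare, one needs $\varepsilon=O(1/n)$. At that accuracy, even a method making just $1/\varepsilon$ passes over the utility matrix takes cubic time.

We show that, for linear Fisher markets, this accuracy can be reached in almost the time it takes to read the matrix.

### 1.1. Ideas Needed Beyond the Flow Framework

We start from the method of Chen et al. (2022) for minimum-cost flow. It lowers a barrier potential by pushing flow around cycles with a good ratio of gradient to length. Its speed depends on the objective being separable over arcs, so that a step changes few gradients on average. The Nash objective is not separable: when one agent's utility changes, the gradients of all $n$ of her arcs change.

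**Utility trees.** We route each agent's flow through a tree built from the binary digits of her utilities. Level $k$ has about $2^k$ arcs, but each carries only a $2^{-k}$ fraction of the utility rate. That level can therefore be refreshed $2^k$ times less often than the top level, and all levels have the same amortized cost.

**Padded lengths.** We add to the length of each tree arc a term that absorbs the resulting errors in its gradient. We show that the padding costs only $\varepsilon$ in accuracy. It also bounds the total variation of all agents' marginal utilities, which bounds the number of refreshes.

**Continuation.** We use the truncated logarithm of Hosseini and Vazirani and repeatedly halve its threshold. As a result, the algorithm needs no initial matching that dominates the disagreement point.

### 1.2. Our Results

Section 3 defines a model containing the models *1LF*, *1LAD*, *1SAD* and *2LF* of Hosseini and Vazirani. Section 4 recasts it as a flow problem and gives optimality bounds. Section 5.1 gives our main result, Theorem 1, which is a deterministic running time of
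$$\Big(N+\frac{n}{\varepsilon\sigma^2}\Big)N^{o(1)}.$$
Here $\sigma$ is a known margin of the disagreement point, equal to $1$ for Fisher markets. We require $1/\varepsilon$ and $1/\sigma$ to be polynomially bounded. For nonlinear utilities we require this of the data as well. Corollary 1 derives the guarantees for individual agents.

The table compares bounds for a dense one-sided linear Fisher market.

| Method | Nash welfare within $1+\varepsilon$ | Every agent within $e^{\pm\delta}$ |
|---|---|---|
| Hosseini and Vazirani, *per iteration* | $\tilde O(n^2\Vert g\Vert_\infty^2/\varepsilon^2)$ | $\tilde O(n^4\Vert g\Vert_\infty^2/\delta^4)$ |
| Frank-Wolfe with almost-linear-time matching | $n^{3+o(1)}/\varepsilon$ | $n^{4+o(1)}/\delta^2$ |
| General interior point method | $\tilde O(n^{2.5})$ | $\tilde O(n^{2.5})$ |
| **Theorem 1** | $(n^2+n/\varepsilon)n^{o(1)}$ | $n^{2+o(1)}/\delta^2$ |

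Section 5.2 treats one-sided linear Fisher markets over any number $m$ of types of goods. There we obtain a weaker, randomized bound of $\tilde O(mN/\varepsilon)$ for the Nash welfare. Up to logarithms, this total is still smaller than Hosseini and Vazirani's bound for a single iteration, by a factor of at least $1/\varepsilon$. Proofs are in the appendix.

### 1.3. Related Results

The closest later work is that of Panageas, Tröbst and Vazirani (2021). They give multiplicative-weights and conditional-gradient algorithms for these models, which make a number of passes over the input that is polynomial in $n$ and $1/\varepsilon$. Tröbst and Vazirani (2024) prove that the one-sided linear Nash solution is 2-envy-free. Abebe et al. (2020) use each agent's Nash utility as the benchmark for a truthful mechanism.

The second row of the table follows from the Frank-Wolfe analysis of Zhao and Freund (2023). The third follows by approximating the Nash product polyhedrally (Ben-Tal and Nemirovski 2001) and applying the solver of Lee and Sidford (2015). That bound depends only polylogarithmically on $1/\varepsilon$, so it remains better than ours when $\varepsilon\ll n^{-3/2}$.

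The cycle-based descent is due to Chen et al. (2022), and the fully dynamic data structure we use is due to Chen et al. (2024). Updating small coefficients less often appears in the packing solver of Koufogiannakis and Young (2014). Their running time is also additive, but its accuracy term is proportional to the number of variables, which is $n^2$ here.

## 2. Preliminaries

Running times count arithmetic operations, with comparisons, rounding and logarithms at unit cost. The notation $\tilde O$ hides factors polylogarithmic in the input size and the inverse accuracy. We write $z^+=\max\{z,0\}$.

### 2.1. Minimum-Ratio Cycles

A *circulation* is a real vector on the arcs of a directed graph that conserves flow at every node. For positive lengths $\ell$, let $\|\Delta\|_\ell=\sum_a\ell_a|\Delta_a|$.

**Theorem A** (Chen et al. 2024, Section 3). *For a graph with $M$ arcs, there are a number $\kappa\le1/8$ with $1/\kappa=M^{o(1)}$ and a deterministic data structure as follows. It is initialized with a circulation $f$, gradients $\tilde g$, positive lengths $\tilde\ell$ and a step size $\xi>0$. It maintains $f$ implicitly. Let $\tilde f_a$ be the value of $f_a$ when arc $a$ was last reported, all arcs counting as reported initially. The operations are:*

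- ***Step.*** *Either certify that $\tilde g^\top\Delta\ge-\frac18\|\Delta\|_{\tilde\ell}$ for all circulations $\Delta$, or add to $f$ a circulation $\Delta$ with $\|\Delta\|_{\tilde\ell}\le\xi$ and $\tilde g^\top\Delta\le-\kappa\xi$. In the latter case, report some arcs with their flows, after which $\tilde\ell_a|f_a-\tilde f_a|\le\xi$ for all $a$.*
- ***Read.*** *Report a specified arc.*
- ***Update.*** *Replace the gradient and length of an arc that has been reported since $f$ last changed.*

*Suppose that the flows, gradients, lengths, inverse lengths and $1/\xi$ are bounded by $M^{O(1)}$. Then initialization takes $M^{1+o(1)}$ time, each operation takes amortized $M^{o(1)}$ time, and $T$ Steps report $TM^{o(1)}$ arcs in total.*

This is their minimum-ratio cycle solver with quality parameter $1/8$, with Read made explicit so that any arc can be updated. Their construction supports this directly. Its cycle-finding structure is fully dynamic and accepts changes to arbitrary arcs. The flow is kept on dynamic trees, over a forest containing $M^{o(1)}$ copies of each arc. To read an arc, one collects the flow from its copies and resets their change counters.

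### 2.2. Packing Linear Programs

**Theorem B** (Allen-Zhu and Orecchia 2019). *Consider $\max\{c^\top y: Ay\le b,\ y\ge0\}$ with nonnegative data, $Z$ nonzeros and a finite optimum. A randomized algorithm with expected time $\tilde O(Z/\varepsilon)$ finds, with constant probability, a feasible solution of value at least $1-\varepsilon$ times the optimum.*

## 3. Nash-Bargaining-Based Models

The market has sides $A$ and $J$, each of size $n$. Let $\mathcal X$ be the set of fractional perfect matchings between them. The *participants* form the set $P=A$ in a one-sided market and $P=A\cup J$ in a two-sided market. Let $p=|P|$.

The utility $u_i(x)$ of participant $i$ is a sum over the members of the other side. Each term is a concave, nondecreasing, piecewise-linear function of the amount matched, and vanishes at zero. The input lists the segments of positive slope, each with its *rate* and its *length*, and lengths are capped at $1$. A linear utility has at most one segment per partner, of length $1$.

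Let $N$ be the total number of listed segments. Every participant has at least one, so $N\ge p$. After rescaling each participant's utility, choose $U\ge1$ so that all rates lie in $[1,U]$ and all lengths lie in $[1/U,1]$. Then
$$1/U\le\max_{x\in\mathcal X}u_i(x)\le U. \tag{1}$$

Participant $i$ has a disagreement utility $c_i\ge0$ and a *surplus* $s_i(x)=u_i(x)-c_i$.

**Definition 1.** The market has *margin* $\sigma\in(0,1]$ if some $\hat x\in\mathcal X$ satisfies $c_i\le(1-\sigma)u_i(\hat x)$ for all $i\in P$.

The algorithm is given $\sigma$ but not $\hat x$. Fisher markets have $c=0$ and margin $1$. Mixing $\hat x$ with a little of the uniform matching makes every surplus positive. The Nash bargaining solution is therefore well defined as an optimum $x^*$ of
$$\max_{x\in\mathcal X}\ \sum_{i\in P}\log s_i(x).$$
The *Nash welfare* of $x$ is $\big(\prod_i s_i(x)\big)^{1/p}$.

## 4. Convex Programs for the Models

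Fix $\varepsilon\in(0,1]$, and assume for now that $U,1/\varepsilon,1/\sigma\le N^{O(1)}$. Let $L=1+\lfloor\log_2U\rfloor$, and let $K$ be the least positive integer with $(K+1)2^{-K}\le\varepsilon\sigma/12$. Then $L,K=O(\log N)$ and $2^K=O(K/(\varepsilon\sigma))$.

### 4.1. Flow Formulation

**Utility trees.** For a rate $q$, let $R$ be the largest power of two not exceeding $q$. For $0\le k\le K$, let $q^{(k)}$ be $q$ rounded down to a multiple of $2^{-k}R$. Put $q^{(-1)}=0$. Note that $q^{(k)}$ determines both $R$ and $q^{(k-1)}$.

The tree $\mathcal T_i$ has a node $(k,q^{(k)})$ for every rate $q$ of participant $i$ and every $-1\le k\le K$, with equal pairs identified. Its root $(-1,0)$ is $i$ itself. The arc $a$ joining $(k-1,q^{(k-1)})$ to $(k,q^{(k)})$ has *level* $k$, *scale* $R_a=R$ and *rate* $r_a=q^{(k)}-q^{(k-1)}$. Thus
$$0\le r_a\le2^{-k}R_a,\qquad\text{and level $k$ of $\mathcal T_i$ has at most $L2^k$ arcs.} \tag{2}$$

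**The network.** Create a hub node, and a node $[ij]$ for every pair $(i,j)\in A\times J$ for which either side lists a segment. Omit members of $J$ that belong to no such pair. The arcs are as follows.

- There are arcs from the hub to each $i\in A$, and from each $j\in J$ to the hub.
- There are *bypass* arcs $i\to[ij]$ and $[ij]\to j$.
- For $i\in A$, the tree $\mathcal T_i$ is directed away from $i$. Each segment of $i$ for partner $j$ gives an arc from the leaf of its rate to $[ij]$.
- For $j\in J\cap P$, the same construction is used with all directions reversed.

The capacity $d_a$ of a segment arc is the length of its segment. All other capacities are $1$. The network has $M=O(NK)$ arcs.

The *slacks* of arc $a$ are $f_a$ and $d_a-f_a$. A circulation is *feasible* if all its slacks are nonnegative. For any vector $f$ on the arcs, put $v_i(f)=\sum_{a\in\mathcal T_i}r_af_a$.

**Lemma 1.**

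(a) *From a feasible $f$ one can compute, in $O(M)$ time, an $x\in\mathcal X$ with $u_i(x)\ge v_i(f)$ for all $i$.*

(b) *For every $y\in\mathcal X$, some feasible $f$ has $v_i(f)\ge(1-2^{-K})u_i(y)$ for all $i$.*

(c) *Every feasible $f$ satisfies $\sum_{a\in\mathcal T_i}R_af_a\le(K+1)v_i(f)$.*

(d) *A circulation $f^0$ with all slacks at least $1/(2MU)$ can be found in $O(MK)$ time.*

### 4.2. Optimality Bounds

Our potential depends on a threshold $\theta\in(0,U]$ and a current accuracy $\rho\in[\varepsilon,1]$. Define
$$\gamma=\frac{\rho\sigma}{12},\qquad\beta=\frac{\gamma}{K+1},\qquad\nu=\frac{\rho p}{12M},\qquad\tau=\frac{\varepsilon\sigma}{24MU}.$$
By the choice of $K$, we have $2^{-K}\le\beta\le\gamma$.

Following Hosseini and Vazirani, let $\log_+(z\mid\theta)$ equal $\log z$ for $z\ge\theta$, and $\log\theta-1+z/\theta$ otherwise. For a slack $h\in(0,1]$, let
$$b(h)=\tau/h-\log h\ge0,\qquad w(h)=-b'(h)=1/h+\tau/h^2.$$
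The potential is the convex function $\Phi=F+\nu B$, where
$$F(f)=-\sum_{i\in P}\log_+\big(v_i(f)-c_i\mid\theta\big),\qquad B(f)=\sum_a\big(b(f_a)+b(d_a-f_a)\big).$$
Let $F^*$ be the minimum of $F$ over feasible circulations, so that $\Phi\ge F^*$.

Put $\lambda_i(f)=1/\max\{v_i(f)-c_i,\theta\}$. The gradient of $\Phi$ and our padded lengths are
$$\begin{aligned}g_a(f)&=\nu\big(w(d_a-f_a)-w(f_a)\big)-\lambda_i(f)\,r_a,\\ \ell_a(f)&=\nu\big(w(d_a-f_a)+w(f_a)\big)+\beta\lambda_i(f)R_a.\end{aligned} \tag{3}$$
In each line, the last term is present only when $a$ belongs to a tree $\mathcal T_i$.

**Definition 2.** A circulation $f$ with positive slacks is *settled* if $g(f)^\top\Delta\ge-\frac12\|\Delta\|_{\ell(f)}$ for all circulations $\Delta$.

Padding makes this condition easier to meet. The next lemma shows that it still implies near-optimality.

**Lemma 2.** *Let $f$ be settled. Write $\lambda=\lambda(f)$, $v=v(f)$ and $W=\max_{y\in\mathcal X}\lambda^\top u(y)$. Then*

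(a) *$W\le2p/\sigma$ and $W-\lambda^\top v\le\rho p$;*

(b) *$\sum_i\lambda_i(c_i-v_i)^+\le2p$;*

(c) *$\Phi(f)-F^*=O(\rho p\log N)$.*

## 5. Solution Methods

### 5.1. Cycle Algorithm

The algorithm calls a procedure Settle, described below, which makes $f$ settled for the current $\theta$ and $\rho$.

> **Algorithm 1.**
> 1. Set $f\leftarrow f^0$, $\theta\leftarrow U$ and $\rho\leftarrow1$. Call Settle.
> 2. While $\theta\ge\sigma/(2pU)$, set $\theta\leftarrow\theta/2$ and call Settle.
> 3. While $\rho>\varepsilon$, set $\rho\leftarrow\max\{\rho/2,\varepsilon\}$ and call Settle.
> 4. Output the matching obtained from $f$ by Lemma 1(a).

There are $O(\log N)$ calls, and each has a good starting point.

**Lemma 3.** *Every call to Settle starts with $\Phi(f)-F^*=O(\rho p\log N)$.*

**Stored data.** Settle uses Theorem A with
$$\eta=\frac\kappa8\le\frac1{64},\qquad\xi=\eta\min\Big\{\frac\nu2,\ \frac{\beta2^{-K}}{16L(K+1)}\Big\}.$$
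It maintains $\tilde\lambda_i=\lambda_i(\tilde f)$, at constant cost per report. It also stores a possibly outdated copy $\mu_{ik}$ of this number for each level $k$ of $\mathcal T_i$.

The values $\tilde g_a$ and $\tilde\ell_a$ given to the data structure are computed from (3), using $\tilde f_a$ in place of $f_a$. For an arc at level $k$ of $\mathcal T_i$, they use $\mu_{ik}$ in place of $\lambda_i(f)$. Deeper levels may be more outdated, subject to
$$\big|\log(\tilde\lambda_i/\mu_{ik})\big|\le3\eta\,2^{k-K}. \tag{4}$$

> **Procedure Settle.**
> 1. Set every $\mu_{ik}\leftarrow\lambda_i(f)$ and initialize the data structure.
> 2. Call Step. If it returns a certificate, Read all arcs and stop.
> 3. Update every arc reported by the Step.
> 4. While some $(i,k)$ violates (4), *refresh* that level: Read its arcs, set $\mu_{ik}\leftarrow\tilde\lambda_i$, and Update its arcs.
> 5. Go to line 2.

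**Convergence.** The key fact is that the stored data are accurate throughout a box around $\tilde f$.

**Lemma 4.** *Suppose that $\tilde f$ has positive slacks and that (4) holds for all $(i,k)$. Let $z$ be any vector with $\tilde\ell_a|z_a-\tilde f_a|\le2\xi$ for all $a$. Then $z$ has positive slacks, and for all $i$ and $a$,*
$$\Big|\log\frac{\lambda_i(z)}{\tilde\lambda_i}\Big|\le\frac{\eta2^{-K}}2,\qquad|g_a(z)-\tilde g_a|\le\frac\kappa2\tilde\ell_a,\qquad\tilde\ell_a\le2\ell_a(z).$$

**Proposition 1.** *If Settle starts with $\Phi(f)-F^*=O(\rho p\log N)$, it returns a settled circulation in $\big(N+n/(\varepsilon\sigma^2)\big)N^{o(1)}$ time.*

We can now state the main result.

**Theorem 1.** *Consider a market as in Section 3 with known margin $\sigma$. Let $\varepsilon\in(0,1]$, with $1/\varepsilon,1/\sigma\le N^{O(1)}$. Assume either that the utilities are linear or that $U\le N^{O(1)}$. A deterministic algorithm running in time*
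$$\Big(N+\frac n{\varepsilon\sigma^2}\Big)N^{o(1)}$$
*finds an $x\in\mathcal X$ with all surpluses positive such that*
$$\sum_{i\in P}\frac{s_i(y)}{s_i(x)}\le(1+\varepsilon)p\qquad\text{for every }y\in\mathcal X\text{ with }s(y)\ge0. \tag{5}$$
*In particular, the Nash welfare of $x$ is at least $1/(1+\varepsilon)$ times the optimum.*

**Corollary 1.** *For such a market and any $\delta\in(0,1]$ with $1/\delta\le N^{O(1)}$, one can find in $\big(N+n^2/(\delta\sigma)^2\big)N^{o(1)}$ time an $x\in\mathcal X$ with the following properties.*

(a) *$\sum_i\log^2\big(s_i(x)/s_i(x^*)\big)\le\delta^2$. Hence every surplus is within a factor $e^{\pm\delta}$ of its Nash value.*

(b) *If $y\in\mathcal X$ makes nobody worse off than $x$, then $\sum_i\big(s_i(y)/s_i(x)-1\big)\le\delta^2$.*

(c) *In a one-sided Fisher market, no agent values another's bundle at more than $2+\delta^2$ times her own.*

**Remark 1.** By part (a), every lower bound on an agent's Nash surplus holds for $x$ up to a factor $e^{-\delta}$. This includes Hosseini and Vazirani's equal-share bounds for linear Fisher markets.

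### 5.2. Extension to Multiple Goods

Now suppose there are $m$ sets of $n$ goods each. Every tuple $e=(i,j_1,\dots,j_m)$ has a utility $u_e\ge0$ for its agent $i$, and $u_i(x)=\sum_{e\ni i}u_ex_e$. An allocation is a nonnegative array in which every agent and every good has total weight $1$. The input lists the $N\le n^{m+1}$ positive utilities, at least one per agent.

For $m\ge2$ the flow formulation is unavailable. We instead reduce the problem to logarithmically many packing programs. Augustino et al. (2026) use a packing solver for linear objectives over this polytope. Our repeated interpolation of the objective is in the spirit of Hochbaum and Shanthikumar (1990).

**Theorem 2.** *For a one-sided linear Fisher market over $m$ types of goods and any $\varepsilon\in(0,1]$, a randomized algorithm with expected time $\tilde O(mN/\varepsilon)$ returns an allocation. With probability at least $1-1/n$, its Nash welfare is at least $e^{-\varepsilon}$ times the optimum.*

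## 6. Conclusions

In one-sided and two-sided linear Fisher markets, every agent's Nash utility can be approximated to any fixed accuracy in $n^{2+o(1)}$ time. Our results do not cover non-separable utilities, and for $m\ge2$ our dependence on $1/\varepsilon$ is multiplicative. The bounds are asymptotic, and we have not implemented the algorithms. It would be interesting to reduce the term $n/\varepsilon$ to $n/\sqrt\varepsilon$.

## Appendix. Proofs of Statements

### A.1. Proof of Lemma 1

By conservation, the flow on a tree arc equals the total flow on the segment arcs below it. The rates along the path to a leaf sum to $q^{(K)}$. Hence $v_i(f)$ is the sum, over the segments of $i$, of $q^{(K)}$ times the flow on the segment.

(a) Let $x_{ij}$ be the flow through $[ij]$, or zero if there is no such node. All row and column sums are at most $1$. On either side of $[ij]$, the segment flows respect the segment lengths and sum to at most $x_{ij}$. By concavity, the utility of $x_{ij}$ is the largest value obtainable from such flows. Thus $u_i(x)\ge v_i(f)$. Pairing row and column deficits greedily completes $x$ to a perfect matching in $O(n)$ time and lowers no utility.

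(b) Send $y_{ij}$ units through each node $[ij]$. On each side, fill the segments in order of decreasing rate and send the remainder through the bypass. The claim follows from $q^{(K)}\ge(1-2^{-K})q$.

(c) Each segment lies below exactly one arc $a$ of each level, and $R_a\le q^{(K)}$. So each of the $K+1$ levels contributes at most $v_i(f)$.

(d) For every arc, choose a directed cycle through that arc and the hub. It has $O(K)$ arcs. Send $1/(2MU)$ units around each of these $M$ cycles. Every arc $a$ then carries at least $1/(2MU)$ and at most $1/(2U)\le d_a/2$. ∎

### A.2. Proof of Lemma 2

Let $y$ attain $W$, and let $f^y$ be the circulation given by Lemma 1(b). Put $f'=(1-\gamma)f^y+\gamma f^0$ and $v'=v(f')$. All slacks of $f'$ are at least $\gamma/(2MU)\ge\tau$. By Lemma 1(a,b) and $2^{-K}\le\gamma$,
$$\lambda^\top v\le W,\qquad(1-2\gamma)W\le\lambda^\top v'\le W.$$

Since $f$ is settled,
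$$0\le g(f)^\top(f'-f)+\tfrac12\|f'-f\|_{\ell(f)}. \tag{6}$$
We bound the two kinds of terms on the right.

By $|f'_a-f_a|\le f'_a+f_a$ and Lemma 1(c), the terms involving $\lambda$ sum to at most
$$\lambda^\top(v-v')+\tfrac\gamma2\lambda^\top(v+v')\le\lambda^\top v-W+3\gamma W.$$

Now take one of the $2M$ slacks, with value $h$ at $f$ and $h'$ at $f'$. It contributes $\nu w(h)\big(h-h'+\frac12|h-h'|\big)$. If $h'\ge h$, this equals $-\frac\nu2w(h)(h'-h)$. Otherwise $h>h'\ge\tau$, and it is at most $\frac32\nu\,h\,w(h)\le3\nu$.

Let $S=\sum w(h)(h'-h)^+\ge0$, summed over all slacks. Then (6) gives
$$\tfrac\nu2S+(W-\lambda^\top v)\le3\gamma W+6\nu M=\tfrac14\rho\sigma W+\tfrac12\rho p. \tag{7}$$

(a) The margin gives $\lambda^\top c\le(1-\sigma)W$, and the definition of $\lambda$ gives $\lambda_i(v_i-c_i)\le1$. Using (7) and $\rho\le1$,
$$\sigma W\le(W-\lambda^\top v)+\lambda^\top(v-c)\le\tfrac14\sigma W+\tfrac32p.$$
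So $\sigma W\le2p$. The right side of (7) is therefore at most $\rho p$, which proves (a).

(b) We have
$$\sum_i\lambda_i(c_i-v_i)^+=\lambda^\top(c-v)+\sum_i\lambda_i(v_i-c_i)^+\le(W-\lambda^\top v)+p\le2p.$$

(c) Convexity of $F$ and Lemma 1(a) give $F(f)-F^*\le W-\lambda^\top v\le\rho p$. Convexity of $b$ gives $B(f)\le B(f')+S$. Finally, $\nu S\le2\rho p$ by (7), and $\nu B(f')\le2\nu M\big(1+\log(1/\tau)\big)=O(\rho p\log N)$. ∎

### A.3. Proof of Lemma 3

In the first call, $\theta=U$ and $0\le v_i\le U$. Thus $F=\text{const}-\sum_iv_i/U$ on feasible circulations, and $F(f^0)-F^*\le p$. The slacks of $f^0$ are at least $\tau$, so $\nu B(f^0)=O(p\log N)$.

Every later call starts at a circulation that is settled for the previous parameters, so Lemma 2 applies with those parameters.

Suppose $\theta$ is halved, in which case $\rho=1$. The function $\log_+(z\mid\theta)-\log_+(z\mid\theta/2)$ vanishes for $z\ge\theta$, and its derivative lies in $[-1/\theta,0]$. Hence it lies between $0$ and $1+(-z)^+/\theta$. So $F^*$ does not decrease. Moreover $\lambda_i=1/\theta$ whenever $v_i<c_i$, so by Lemma 2(b), $F(f)$ increases by at most $3p$. The claim follows from Lemma 2(c).

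Suppose instead that $\rho$ is reduced, by a factor of at most two. Then $F$ is unchanged and $\nu B(f)$ decreases, so the claim again follows from Lemma 2(c). ∎

### A.4. Proof of Lemma 4

*Barrier terms.* Let $\tilde h$ be a slack of arc $a$ at $\tilde f$, and let $h$ be the same slack at $z$. Since $\tilde\ell_a\ge\nu/\tilde h$, we have $|h-\tilde h|\le2\xi\tilde h/\nu\le\eta\tilde h$. Therefore $h>0$, and
$$|w(h)-w(\tilde h)|\le\big((1-\eta)^{-2}-1\big)w(\tilde h)\le3\eta\,w(\tilde h). \tag{8}$$

*Utility terms.* Let $a$ be an arc at level $k$ of $\mathcal T_i$. We have $\tilde\ell_a\ge\beta\mu_{ik}R_a$, and (4) implies $\tilde\lambda_i\le2\mu_{ik}$. With (2), this gives
$$\tilde\lambda_ir_a|z_a-\tilde f_a|\le2\mu_{ik}\,2^{-k}R_a\cdot\frac{2\xi}{\beta\mu_{ik}R_a}=\frac{4\xi}\beta2^{-k}.$$
Summing over at most $L2^k$ arcs in each of the $K+1$ levels,
$$\tilde\lambda_i\,|v_i(z)-v_i(\tilde f)|\le\frac{4L(K+1)\xi}\beta\le\frac{\eta2^{-K}}4.$$
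Since $1/\lambda_i$ is a $1$-Lipschitz function of $v_i$, it follows that $|\tilde\lambda_i/\lambda_i(z)-1|\le\eta2^{-K}/4$. This implies the first inequality of the lemma.

Combining it with (4) gives $|\log(\lambda_i(z)/\mu_{ik})|\le\frac72\eta2^{k-K}$. As $\eta\le1/64$,
$$|\lambda_i(z)-\mu_{ik}|\le4\eta\,2^{k-K}\mu_{ik}. \tag{9}$$
By (2) and $2^{-K}\le\beta$, we obtain $|\lambda_i(z)-\mu_{ik}|\,r_a\le4\eta\beta\mu_{ik}R_a$. Together with (8), this shows that $|g_a(z)-\tilde g_a|\le4\eta\tilde\ell_a=\frac\kappa2\tilde\ell_a$.

Likewise, (8) and (9) give $|\ell_a(z)-\tilde\ell_a|\le4\eta\tilde\ell_a$, which implies the last inequality. For arcs outside the trees, only (8) is needed. ∎

### A.5. Proof of Proposition 1

*Invariants.* We claim that before every Step, $\tilde f$ has positive slacks, (4) holds, and $\tilde\ell_a|f_a-\tilde f_a|\le\xi$ for all $a$. This is true initially.

Suppose it holds before a Step that adds $\Delta$. Let $Q$ be the box of Lemma 4, defined by the data stored just before that Step. Since $\|\Delta\|_{\tilde\ell}\le\xi$, the box contains the segment from $f$ to $f+\Delta$. It also contains every value taken by $\tilde f$ until the next Step, because each coordinate is either unchanged or equal to the new flow. By Lemma 4, all these vectors have positive slacks. Also, throughout lines 3 and 4,
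$$|\log(\tilde\lambda_i/\lambda_i(f))|\le\eta2^{-K}, \tag{10}$$
where $f$ now denotes the new flow.

If $(i,k)$ violates (4), apply (10) both now and at the time $\mu_{ik}$ was last set. It shows that $\log\lambda_i(f)$ has changed in between by more than
$$3\eta2^{k-K}-2\eta2^{-K}\ge\eta2^{k-K}. \tag{11}$$
In particular, no level is refreshed twice between consecutive Steps. So line 4 terminates, and (4) holds when it does. Lengths change only on arcs with $\tilde f_a=f_a$, so the bound $\tilde\ell_a|f_a-\tilde f_a|\le\xi$ guaranteed by the Step is preserved. This proves the claim.

*Number of Steps.* Integrating the gradient bound of Lemma 4 along the segment gives
$$\Phi(f+\Delta)-\Phi(f)\le\tilde g^\top\Delta+\tfrac\kappa2\|\Delta\|_{\tilde\ell}\le-\tfrac12\kappa\xi.$$
Since $\Phi\ge F^*$, the number $T$ of Steps that change $f$ satisfies
$$T\xi=O(\rho p\log N/\kappa). \tag{12}$$
We have $\rho p/\nu=12M$ and $\rho p/\beta=12(K+1)p/\sigma$. By the definition of $\xi$, it follows that $T\le(M+2^Kp/\sigma)N^{o(1)}$.

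*Size of the numbers.* As $\Phi$ decreases, $\nu B(f)\le\Phi(f)-F^*=O(\rho p\log N)$ throughout. Hence every slack $h$ satisfies $\tau/h=O(M\log N)$. The stored flows are past values of the flow, so they obey the same bound. Also $1/U\le\mu_{ik}\le1/\theta\le4pU/\sigma$ and $\tilde\ell_a\ge\nu$. The polynomial bounds required by Theorem A therefore hold.

*Number of refreshes.* As a function of $v_i$, the quantity $\log\lambda_i$ has slope at most $\lambda_i$ in absolute value. Along a Step, (9) gives $\lambda_i\le2\mu_{ik}$ for every $k$. Writing $k(a)$ for the level of $a$, one Step thus satisfies
$$\sum_i\Big|\log\frac{\lambda_i(f+\Delta)}{\lambda_i(f)}\Big|\le\sum_i\sum_{a\in\mathcal T_i}2\mu_{i,k(a)}R_a|\Delta_a|\le\frac2\beta\|\Delta\|_{\tilde\ell}\le\frac{2\xi}\beta.$$
By (12), the total variation $V$ of all the numbers $\log\lambda_i(f)$ is at most $2T\xi/\beta\le(p/\sigma)N^{o(1)}$.

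By (11), there are at most $V2^{K-k}/\eta$ refreshes at level $k$, over all participants. Each touches at most $L2^k$ arcs. So the total number of arcs touched by refreshes is at most
$$(K+1)L\,2^KV/\eta\le(2^Kp/\sigma)N^{o(1)}.$$

*Running time.* Line 3 makes $TM^{o(1)}$ Updates in all. Condition (4) needs testing only for a participant one of whose arcs has been reported, at cost $O(K)$ per report. By Theorem A, the total time is $(M+2^Kp/\sigma)N^{o(1)}$. This is the claimed bound, since $2^K=O(K/(\varepsilon\sigma))$.

*Termination.* When Step returns a certificate, Lemma 4 with $z=f$ gives, for every circulation $\Delta$,
$$g(f)^\top\Delta\ge-\Big(\frac18+\frac\kappa2\Big)\|\Delta\|_{\tilde\ell}\ge-\frac38\|\Delta\|_{\ell(f)}.$$
Hence $f$ is settled. ∎

### A.6. Proof of Theorem 1

*The case $U\le N^{O(1)}$.* By Lemma 3 and Proposition 1, applied to the $O(\log N)$ calls in turn, Algorithm 1 has the stated running time. It ends with a circulation $f$ that is settled for $\rho=\varepsilon$ and some $\theta<\sigma/(2pU)$.

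By (1) and Lemma 2(a), $\lambda_i/U\le W\le2p/\sigma$. So $\lambda_i<1/\theta$, which forces $v_i-c_i>\theta$ and $\lambda_i=1/(v_i-c_i)$. The output has $s_i(x)\ge v_i-c_i>0$. For every $y$ with $s(y)\ge0$,
$$\sum_i\frac{s_i(y)}{s_i(x)}\le\lambda^\top(u(y)-c)\le(W-\lambda^\top v)+\lambda^\top(v-c)\le\varepsilon p+p.$$
This is (5).

*Linear utilities with arbitrary rates.* Scale each participant's utility and disagreement value so that her largest rate is $1$. Delete all rates below $t=\varepsilon\sigma/(8n)$. Each utility drops by at most $t$, and after rescaling the truncated market has $U=1/t\le N^{O(1)}$.

Let $\hat y$ be the mixture of $\hat x$ and the uniform matching with weights $1-\sigma/2$ and $\sigma/2$. Then
$$u_i(\hat y)\ge(1-\sigma/2)u_i(\hat x)+\sigma/(2n).$$
Since $t\le\sigma/(2n)$ and $1-\sigma\le(1-\sigma/2)^2$, the truncated market has margin $\sigma/2$. Also $s_i(\hat y)\ge\sigma/(2n)$.

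Solve the truncated market to accuracy $\varepsilon/2$, obtaining $x$. If $s(y)\ge0$, then the matching $(1-\varepsilon/4)y+(\varepsilon/4)\hat y$ has truncated surpluses at least $(1-\varepsilon/4)s_i(y)$. Apply (5) in the truncated market to this matching. As true surpluses are at least truncated ones,
$$\sum_i\frac{s_i(y)}{s_i(x)}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,p\le(1+\varepsilon)p.$$

In both cases, the welfare bound follows from (5) with $y=x^*$ and the inequality of arithmetic and geometric means. ∎

### A.7. Proof of Corollary 1

Apply Theorem 1 with $\varepsilon=\delta^2/p$, so that the right side of (5) is $p+\delta^2$.

(a) Let $z_i=s_i(x)/s_i(x^*)$. By concavity of the utilities and optimality of $x^*$, the function $t\mapsto\sum_i\log(1-t+tz_i)$ is maximized over $[0,1]$ at $t=0$. Hence $\sum_iz_i\le p$. By (5), $\sum_i1/z_i\le p+\delta^2$. Add these two inequalities and use $z+1/z-2\ge\log^2z$.

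(b) Subtract $p$ from both sides of (5).

(c) Let $y$ exchange the bundles of agents $i$ and $i'$. In (5), the other agents contribute $p-2$, and $i'$ contributes a nonnegative amount. Hence $u_i(y)\le(2+\delta^2)u_i(x)$. ∎

### A.8. Proof of Theorem 2

Scale each agent's largest utility to $1$. Let $\mathcal Y$ be the set of nonnegative arrays in which every agent and every good has total weight at most $1$. Put
$$\theta=\frac\varepsilon{4n},\qquad\alpha=\frac{\varepsilon\theta}{16},\qquad\psi(v)=\log(1+v/\theta),\qquad\Psi(x)=\sum_i\psi(u_i(x)).$$
Let $x^\circ$ maximize $\Psi$ over $\mathcal Y$. We start at $x=0$ and improve $x$ in rounds.

*Interpolation.* Let $v_i=u_i(x)$. Let $\psi_i\le\psi$ be the piecewise-linear interpolant of $\psi$ on $[0,1]$ whose breakpoints are $0$, $1$, $v_i$ and all points $v_i\pm2^k\alpha$, $k\ge0$, that lie in $[0,1]$. It is concave and has $O(\log(n/\varepsilon))$ pieces. We claim that for every $z\in[0,1]$,
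$$\psi_i\Big(\frac{v_i+z}2\Big)\ge\frac{\psi(v_i)+\psi(z)}2-\frac\varepsilon{16}. \tag{13}$$

If $|z-v_i|<\alpha$, this holds because both functions are $(1/\theta)$-Lipschitz and agree at $v_i$. Otherwise, some breakpoint lies between $(v_i+z)/2$ and $z$. At that breakpoint and at $v_i$, the function $\psi_i$ is at least the chord of $\psi$ from $v_i$ to $z$. By concavity, it is also at least the chord at the midpoint. This proves (13).

*The packing program.* Let piece $k$ of $\psi_i$ have slope $a_{ik}$ and length $l_{ik}$. Use a variable $y_{ek}\ge0$ for each listed tuple $e$ and each piece $k$ of its agent. Maximize
$$\sum_{i,k}a_{ik}\sum_{e\ni i}u_ey_{ek}\quad\text{subject to}\quad\sum_{e\ni i}u_ey_{ek}\le l_{ik}\ \ \forall i,k,\qquad x':=\Big(\sum_ky_{ek}\Big)_e\in\mathcal Y.$$
This is a packing program with $\tilde O(mN)$ nonzeros.

By concavity, the value of a feasible $y$ is at most $\sum_i\psi_i(u_i(x'))\le\Psi(x')\le n\psi(1)$. Conversely, any $x'\in\mathcal Y$ yields the value $\sum_i\psi_i(u_i(x'))$, by splitting each agent's weights so as to fill her pieces in order. Taking $x'=(x+x^\circ)/2$ and using (13), the optimum is at least
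$$\tfrac12\big(\Psi(x)+\Psi(x^\circ)\big)-\varepsilon n/16.$$

Solve the program by Theorem B with relative error $\varepsilon/(16\psi(1))$, and replace $x$ by the resulting $x'$. The gap $G=\Psi(x^\circ)-\Psi(x)$ becomes at most $G/2+\varepsilon n/8$. Initially $G\le n\psi(1)$. So after $\lceil\log_2(4\psi(1)/\varepsilon)\rceil$ rounds, $G\le\varepsilon n/2$.

Repeat each call logarithmically many times and keep the best feasible answer. All rounds then succeed with probability at least $1-1/n$, and the expected time is $\tilde O(mN/\varepsilon)$.

*The output.* Let $x^0\in\mathcal Y$ put weight $1/n$ on one best tuple of each agent, and let $\bar x=(1-\varepsilon/4)x+(\varepsilon/4)x^0$. Then $u_i(\bar x)\ge(1-\varepsilon/4)(u_i(x)+\theta)$.

The deficits of $\bar x$ have the same total on each of the $m+1$ sides. Matching them greedily completes $\bar x$ to an allocation and lowers no utility. If consecutive added tuples are recorded by their changed coordinates, this takes $\tilde O(mn)$ time.

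Finally, the Nash solution $x^*$ lies in $\mathcal Y$, so $\Psi(x)\ge\Psi(x^*)-\varepsilon n/2$. Therefore
$$\sum_i\log u_i(\bar x)\ge n\log(1-\varepsilon/4)+\sum_i\log\big(u_i(x^*)+\theta\big)-\frac{\varepsilon n}2\ge\sum_i\log u_i(x^*)-\varepsilon n.\qquad∎$$
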